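# Short Video Ordering with Unequal Durations and Multipath Delivery: Optimal Cost with a Bounded Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Li and Zhao proved that reordering playlists lets a peer-to-peer content delivery network (PCDN) attain the optimum of a flow problem that ignores time. Their theorem requires equal video durations and a single source per video. We extend the equality to arbitrary known durations, using a buffer and one spare stream per user. For single-source delivery at a common bitrate, a startup delay and buffer of $O(p_{\max})$ always suffice, where $p_{\max}$ is the longest duration. The constant is independent of the numbers of users and peers and of the horizon $T$. A bound of the same order holds for multipath delivery with bounded unequal bitrates, provided that each request has boundedly many comparable shares and any two parties overlap in at most a $1/\log^2(2+T/p_{\max})$ fraction of their capacity. The best published vector ordering bounds that we know give a buffer that grows with the system. We also show that a buffer of order $p_{\max}$ is necessary, and that without the spare stream it can be linear in $T$.

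## 1. Introduction

A PCDN lowers the cost of short video delivery by moving traffic from a commercial CDN to inexpensive peers. A peer supports few simultaneous streams, so the saving depends on when requests occur. The server can influence this because it chooses the playback order.

Gao, Li and Zhao [1] determined the value of this freedom when every video occupies one time slot. Their main theorem equates the optimal cost with that of a minimum cost flow constrained only by each peer's total volume. Kőnig's edge colouring theorem then supplies the playlists. This argument does not extend to unequal durations. Cutting videos into equal chunks, as suggested in [1], allows the colouring to scatter one video across the playlist. Multipath transmission is left there as future work.

In this paper, we prove that total volume still determines the optimal cost when users have a bounded buffer and one spare stream. Theorem 1 covers every single-source instance with a common bitrate. It also covers multipath, variable-bitrate assignments that satisfy the balance and dispersion conditions of Section 4.1. Videos play without interruption, peer capacities are never exceeded, and no cost is added.

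We replace edge colouring by a multiscale procedure. Two halves of the requests take turns: one half is rounded to a finer time grid, and the other is shifted slightly to cancel most of the error. The remaining errors are summable over all scales.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 contains the theorem and the algorithm. Section 5 gives lower bounds, and Section 6 concludes.

## 2. Background and Motivation

### 2.1 Ordering videos and ordering vectors

Playlist reordering has also been used to reduce startup delay [2] and cache misses [3]. Prefetching under uncertain viewing times is studied in [4].

Our problem leads to a Steinitz-type question: order $m$ load vectors so that every prefix carries its proportional share of every coordinate. For vectors of bounded Euclidean norm in dimension $n$, the error can be made $O(n)$ [5], and even $O(\sqrt n)$ [6]. Chobanyan's reduction [7] and Banaszczyk's prefix discrepancy theorem [8] give $O(\sqrt{\log(mn)})$. All these bounds grow with the system.

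Constant prefix discrepancy is known for vectors with two nonzero entries in $\{\pm1\}$. Bansal, Rohwedder and Svensson [9] conjectured it for two arbitrary bounded entries; see also [10]. We neither use nor prove that conjecture. Through [7] it would give the existence statement of Theorem 2(b), but it does not cover multipath vectors, which have more nonzero entries.

### 2.2 A rounding tool

We use the Komlós theorem of Guo, Fang and Lu; see [11] for a proof and references. It states that vectors of Euclidean norm at most 1 have a signed sum of maximum norm at most an absolute constant $\kappa$. Its prefix version is false, by a result of Kintali also discussed in [11].

By the standard argument of [12], any coefficients in $[0,1]$ on such vectors can be rounded to $\{0,1\}$ with error at most $\kappa$.

**Lemma 1.** *For each $e$, let $x_e$ be a probability distribution on at most seven options $j$, with vectors $\|v_{e,j}\|_2\le7$. One can choose $j_e\in\operatorname{supp}x_e$ so that*
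$$\Big\|\sum_e\Big(v_{e,j_e}-\sum_jx_e(j)v_{e,j}\Big)\Big\|_\infty\le C_1:=84\kappa .$$

*Proof.* For each undecided $e$, take two options $j,j'$ with positive masses $a,a'$. Giving their joint mass to one of them rounds the coefficient $a/(a+a')$ of the vector $(a+a')(v_{e,j}-v_{e,j'})$, whose norm is at most 14. Doing this for all $e$ together costs at most $14\kappa$. Six rounds suffice. ∎

## 3. System Model and Problem Formulation

### 3.1 Application scenario

As in [1], the server knows the recommendations, viewing durations and cache contents in advance. It chooses the playlists and the transmissions. Time is now continuous, and a transmission may be paused and resumed. Playback may not be paused.

### 3.2 System description

A *request* $e=(u,v)$ consists of a user $u$ and a video $v$ recommended to $u$. It has duration $p_e>0$. Each user's durations sum to $T$.

Data travel on unit-rate streams. Peer $n$ supports $d_n$ simultaneous streams, where $d_n$ is a positive integer. The CDN stores every video and has no stream limit. Node $n$ charges $c_n$ per unit of data.

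Each request has a finite list of *plans*, including one that uses only the CDN. A plan specifies the amount $s_{e,n}\ge0$ sent by each node $n$ that stores the video. Bitrates are at most an integer $\beta\ge1$, meaning that $\sum_ns_{e,n}\le\beta p_e$. A user may hold $\beta+1$ streams at once. Let $p_{\max}$ be the largest of all the $p_e$ and $s_{e,n}$.

### 3.3 Problem formulation

A schedule selects a plan for each request, an order for each playlist, and transmissions within $[0,T]$ that obey all stream limits.

Lay out each playlist consecutively on $[0,T]$. Let $\mathrm{play}_e(t)$ be the fraction of $e$ lying before $t$. For $s_{e,n}>0$, let $\mathrm{sent}_{e,n}(t)$ be the fraction of that amount sent by time $t$. The schedule has *lookahead* $W$ if, for all real $t$,
$$\mathrm{play}_e(t-W)\le \mathrm{sent}_{e,n}(t)\le \mathrm{play}_e(t+W).\tag{1}$$
A user who starts watching at time $W$ then never stalls and buffers at most $2W$ time units of video.

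Problem $\mathcal P_W$ minimizes $\sum_{e,n}c_ns_{e,n}$ over these schedules. The problem of [1] is the case $W=0$, with unit durations and single-source plans of unit size.

## 4. Theoretical Analysis and Proposed Algorithm

### 4.1 Auxiliary problem construction

An *assignment* selects one plan per request. Problem $\mathcal F$ minimizes the same cost over assignments, subject only to
$$\sum_es_{e,n}\le d_nT\quad\text{for every peer }n.\tag{2}$$
In the setting of [1], this is their flow problem.

Call users and peers *parties*, and put $d_u=1$ for users. Under an assignment, request $e=(u,v)$ has a load vector $b_e$ indexed by parties. Its entries are $b_e(u)=p_e$, $b_e(n)=s_{e,n}$ for peers $n$, and zero elsewhere. We say that $e$ *involves* $w$ if $b_e(w)>0$.

- The loads are **$D$-balanced** if $\|b_e\|_1\le D\,b_e(w)$ whenever $e$ involves $w$.
- They are **$\rho$-dispersed** if every party $w$ has a set $O_w$ of requests involving it, with two properties. Requests outside $O_w$ put load at most $d_wT/2$ on $w$. For each $w'\ne w$, the requests in $O_w$ that involve $w'$ put load at most $\rho\, d_wT$ on $w$.

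For example, equal striping over at most $r$ peers, at bitrates in $[1,\beta]$, is $\max(2r,1+\beta)$-balanced. Dispersion places no restriction on half of each party's capacity, or on overlap with the CDN.

### 4.2 Equivalence analysis

**Theorem 1.** *There is an absolute constant $K$ such that an assignment satisfying (2) is realized by a schedule of lookahead $W$ in each of the following cases.*

*(a) Its loads are $D$-balanced and $\rho$-dispersed, and*
$$W\ge K\beta D^2\big(1+\sqrt\rho\,\log(2+T/p_{\max})\big)\,p_{\max}.$$

*(b) Every request $e$ uses one node, which sends $p_e$ units, and $W\ge Kp_{\max}$. Here two streams per user suffice.*

*Consequently, $OPT_{\mathcal P_W}=OPT_{\mathcal F}$ whenever some optimal assignment of $\mathcal F$ falls under (a) or (b).*

The proof rests on the following theorem, proved in Sections 4.3–4.5. For vectors $b_e\in\mathbb R^\Omega$ indexed by a finite set $E$, and times $\tau_e\in(0,1]$, put
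$$\mathrm{err}(t)=\sum_{e\in E}b_e\big(\mathbf 1[\tau_e\le t]-t\big),\qquad 0\le t\le1.$$

**Theorem 2.** *Let $\|b_e\|_\infty\le1$ for all $e$. In each case below, there are times for which the stated bound holds for all $t$ and $w$, with absolute implied constants.*

*(a) If the $b_e$ are nonnegative, $D$-balanced and $\rho$-dispersed, with $\sum_eb_e(w)=d_wT$ and $d_w\ge1$, then*
$$|\mathrm{err}(t)(w)|=O\big(D^2(1+\sqrt\rho\log(2+T))\,d_w\big).$$

*(b) If every $b_e$ has the form $p_e(\mathbf 1_u-\mathbf 1_v)$, then $|\mathrm{err}(t)(w)|=O(1)$.*

*Proof of Theorem 1.*

**(1) $OPT_{\mathcal F}\le OPT_{\mathcal P_W}$.** A peer sends at most $d_nT$ units during $[0,T]$. Hence the assignment of any schedule satisfies (2).

**(2) $OPT_{\mathcal P_W}\le OPT_{\mathcal F}$.** We realize any assignment covered by (a) or (b).

**Solution construction.** Scale so that $p_{\max}=1$. Fill each peer's unused volume with dummy requests of load at most 1 that involve only that peer.

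In case (a), add the dummies to that peer's set $O_n$ and apply Theorem 2(a). In case (b), take $\beta=1$ and represent a request of user $u$ served by node $n$ as $p_e(\mathbf 1_u-\mathbf 1_n)$. Give the dummies one artificial user and apply Theorem 2(b).

Multiply all times by $T$. For each party $w$, the load with $\tau_e\le t$ is now within $\Gamma d_w$ of $d_wt$. Here $\Gamma=O(D^2(1+\sqrt\rho\log(2+T)))$ in case (a), and $\Gamma=O(1)$ in case (b).

Let each party process its loads at rate $d_w$, in order of $\tau_e$. It then processes $e$ within $[\tau_e-\Gamma,\tau_e+\Gamma]$. For users, this defines the playlists. For peers, it defines provisional transmissions. Place CDN data provisionally at time $\tau_e$, and discard the dummies.

**Constraints and cost.** Divide $[0,T]$ into blocks with lengths in $[4\beta\Gamma,8\beta\Gamma]$. If $T<4\beta\Gamma$, use one block.

In a block of length $\Delta$, peer $n$ provisionally sends at most $d_n\Delta$. Every video with data in the block is played within $2\Gamma$ of the block. A user therefore receives at most
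$$\beta\min(T,\Delta+4\Gamma)\le(\beta+1)\Delta.$$
Thus the average rates in the block form a fractional bipartite assignment with integer degree bounds $d_n$ and $\beta+1$. This polytope is integral. As in preemptive open shop scheduling [13], write the rates as a convex combination of integer points and run each point for its share of the block.

All stream limits now hold. Request $e$ is sent within $\Gamma+8\beta\Gamma$ of $\tau_e$ and played within $\Gamma$ of it. Hence (1) holds for $W\ge10\beta\Gamma$. The plans, and so the cost, are unchanged. ∎

### 4.3 Algorithm description

Fix an integer $H\ge0$. Level $h\in\{0,\dots,H\}$ has $m_h=2^{H-h}$ grid points on the circle $\mathbb R/\mathbb Z$, at spacing $\ell_h=1/m_h$. For a vector $a$ and an index set $S$, write $a(S)=\sum_{i\in S}a_i$.

The algorithm takes three inputs.

- Finite families $\mathcal Q_h$ of nonnegative weight vectors on $E$, with $\sum_{a\in\mathcal Q_h}a_e^2\le A^2$ for all $e,h$.
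- Tolerances $\theta_{e,h}\ge0$, with $\sum_{h=1}^H\theta_{e,h}\le1/8$ for every $e$.
- Convex sets $\mathcal R_h\subseteq\mathbb R^\Omega$ of permitted residual errors.

Put $C_0=8C_1A$. Call $S\subseteq E$ *$h$-typical* if
$$\ell_ha(E)/4-C_0\le a(S)\le\ell_ha(E)+C_0\qquad(a\in\mathcal Q_h).\tag{3}$$
A *corrector* for $(h,S)$ is a linear map $M$ on $\mathbb R^\Omega$ with two properties. First, $\|Mb_e\|_2\le1$ for all $e\in E$. Second, every $y$ with $\|My\|_\infty\le C_1$ can be written as
$$y=\sum_{e\in S}\eta_eb_e+r,\qquad|\eta_e|\le\theta_{e,h},\quad r\in\mathcal R_h.\tag{4}$$

**Lemma 2.** *Suppose that every $h$-typical set has a corrector, for $1\le h\le H$. Then there are times $\tau_e$ and functions $\Psi_H=0,\Psi_{H-1},\dots,\Psi_{-1}$ from $[0,1]$ to $\mathbb R^\Omega$ such that, for all $t$:*

*(i) $\mathrm{err}(t)=\Psi_{-1}(t)-\Psi_{-1}(0)$.*

*(ii) $\Psi_{h-1}(t)-\Psi_h(t)\in\mathcal R_h$ for $1\le h\le H$.*

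*(iii) If $-1\le g<h$, $X\subseteq\Omega$, and $a=(|b_e(X)|)_e$ belongs to $\mathcal Q_h$, then*
$$|\Psi_g(t)(X)-\Psi_h(t)(X)|\le32(\ell_ha(E)+C_0).$$

*Proof.* Each $e$ receives a fixed colour, even or odd. At level $h$ it has a probability distribution $x_e$ on $\mathbb Z$, where position $j$ represents time $j\ell_h$. We maintain the following.

- If the colour of $e$ is the parity of $h$, then $x_e$ is a point mass.
- Otherwise, its support consists of at most three consecutive integers, each of mass at least $1/8$.

We also keep a measure $\tilde x_e$ with the same support, satisfying $1/2\le\tilde x_e/x_e\le2$ there.

**Initialization.** At level $H$, put $x_e=\tilde x_e=\delta_0$. Choose the colours by Lemma 1, with probabilities $1/2$. The vector for colour $c$ has entry $2^{-(H-g)/2}a_e/A$ in coordinate $(c,g,a)$, for every $g$ and $a\in\mathcal Q_g$. Each colour then has $a$-weight within $C_1A2^{(H-g)/2}$ of $a(E)/2$.

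**From level $h$ to level $h-1$.** For $i$ modulo $m_h$, let $S_i$ contain the elements whose colour is the parity of $h$ and whose position is congruent to $i$. We verify below that $S_i$ is $h$-typical. Let $M_i$ be its corrector.

*Step 1: subdivide.* In every $x_e$ and $\tilde x_e$, send the mass at $j$ to $2j-1,2j,2j+1$ in proportions $\frac14,\frac12,\frac14$.

*Step 2: round.* Each element of the other colour now lies on at most seven consecutive positions. For such a position $j$ and a residue $\gamma$ modulo $2m_h$, put
$$\epsilon_{e,j}(\gamma)=\sum_{\gamma'\equiv\gamma}\big(\mathbf 1[j\le\gamma']-x_e((-\infty,\gamma'])\big),\qquad \omega_{e,j}=\frac{\tilde x_e(j)}{x_e(j)}.$$
Form a vector $v_{e,j}$ with two parts.

- For each $\gamma$, it contains the block $\epsilon_{e,j}(\gamma)M_{\lceil\gamma/2\rceil}b_e$. At most six integers $\gamma'$ contribute, so this part has norm at most 6. Its mean under $x_e$ is zero.
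- For each $g<h$ and $a\in\mathcal Q_g$, it has entry $2^{-(h-1-g)/2}a_e\omega_{e,j}/A$ in coordinate $(g,a,j\bmod 2m_h)$. This part has squared norm at most 8.

Thus $\|v_{e,j}\|_2\le7$. Choose $j_e$ by Lemma 1, and set $x_e=\delta_{j_e}$ and $\tilde x_e=\omega_{e,j_e}\delta_{j_e}$.

*Step 3: correct.* The rounding error $y_\gamma=\sum_e\epsilon_{e,j_e}(\gamma)b_e$ satisfies $\|M_{\lceil\gamma/2\rceil}y_\gamma\|_\infty\le C_1$. Decompose it by (4), with coefficients $\eta_{e,\gamma}$ and residual $r_\gamma$.

Consider $e\in S_i$ whose position before Step 1 was $j$. For $\gamma=2j-1$ and $\gamma=2j$, move the signed mass $\eta_{e,\gamma}$ from $\gamma$ to $\gamma+1$ in $x_e$. Leave $\tilde x_e$ unchanged. After Steps 2 and 3, the changes in $b_e\,x_e((-\infty,\gamma'])$, summed over all $e$ and all $\gamma'\equiv\gamma$, total exactly $r_\gamma$.

**Invariants.** Step 3 multiplies each mass by a factor in $[1-4\theta_{e,h},1+4\theta_{e,h}]$, so the masses remain at least $1/8$. Steps 1 and 2 preserve bounds on $x_e/\tilde x_e$. Since $\sum_h4\theta_{e,h}\le1/2$, this ratio always lies in $[1/2,2]$.

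Fix a colour and $a\in\mathcal Q_g$. At level $h\ge g$, consider the sums $\sum_ea_e\tilde x_e(i+m_h\mathbb Z)$ over that colour, and their largest deviation from $\ell_ha(E)/2$. Step 1 at least halves the deviation. Step 2 adds at most $C_1A2^{(h-1-g)/2}$. Step 3 does not affect it. At level $g$ it is therefore at most
$$C_1A\sum_{s\ge0}2^{s/2}2^{-s}\le4C_1A.$$
Passing from $\tilde x$ to $x$ shows that each colour satisfies
$$\ell_ga(E)/4-C_0\le\sum_ea_ex_e(i+m_g\mathbb Z)\le\ell_ga(E)+C_0.\tag{5}$$
This uses only the steps preceding level $g$. By induction, all sets $S_i$ are typical.

**Output.** At level 0, take $\tau_e=j\ell_0$ for any $j\in\operatorname{supp}x_e$. Let $G$ be the distribution function of the density $(1-|s|)_+$. With $x_e$ taken at level $h\ge0$, define
$$\Phi_{e,h}(t)=\sum_jx_e(j)G(t/\ell_h-j).$$
Put $\Phi_{e,-1}(t)=\mathbf 1[\tau_e\le t]$ and
$$\Psi_h(t)=\sum_eb_e\sum_{n\in\mathbb Z}\big(\Phi_{e,h}(t+n)-G(t+n)\big).$$
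Then $\Psi_H=0$. Since $\sum_n(G(t+n)-G(n))=t$, statement (i) holds after reducing the times modulo 1 into $(0,1]$.

The classical spline identity $G(s)=\frac14G(2s+1)+\frac12G(2s)+\frac14G(2s-1)$ shows that Step 1 leaves $\Phi$ unchanged. Put $\nu(s)=G(s)-G(s-1)$. Summation by parts gives
$$\Psi_{h-1}(t)-\Psi_h(t)=\sum_{\gamma\in\mathbb Z}\nu(t/\ell_{h-1}-\gamma)\,r_\gamma .$$
The coefficients are nonnegative and sum to 1. This proves (ii).

For (iii), let $I_{e,h}$ be the open interval on which $0<\Phi_{e,h}<1$. These intervals shrink as $h$ decreases, and they contain the unreduced $\tau_e$. Hence $\Phi_{e,g}=\Phi_{e,h}$ outside $I_{e,h}$.

If $t+n\in I_{e,h}$, then $x_e$ has mass at least $1/8$ at $\lfloor t/\ell_h\rfloor+nm_h$ or at the next integer. Applying (5) to these two positions and both colours gives the factor $8\cdot2\cdot2=32$. ∎

### 4.4 Correctors for multipath delivery

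Each party passes its error to many others, where the contributions largely cancel. Spreading rounding errors by averaging is familiar from discrete load balancing [14].

*Proof of Theorem 2(a).* For all $w\ne w'$, let every $\mathcal Q_h$ contain the weight vector $(b_e(w))_e$, together with
$$a^w_e=b_e(w)\mathbf 1[e\in O_w],\qquad a^{w,w'}_e=a^w_e\,\mathbf 1[b_e(w')>0].$$
A request involves at most $D$ parties, so $A=2D$ is valid. Put $k=256C_1D^2\ge16C_0$. Let $H$ be the largest nonnegative integer with $2^Hk\le T$, or 0 if there is none. Then $\ell_0T<2k$, and $\ell_hT\ge k2^h$ for $1\le h\le H$.

Let $S$ be $h$-typical with $h\ge1$. By (3), $a^w(S)\ge\ell_hd_wT/16$. Define $q_w$ by
$$\frac1{a^w(S)}\sum_{e\in O_w\cap S}b_e=\mathbf 1_w+q_w .$$
Then $q_w(w)=0$, and balance gives $\|q_w\|_1\le D$. For $w'\ne w$, dispersion and (3) give
$$q_w(w')\le D\,\frac{a^{w,w'}(S)}{a^w(S)}\le16D(\rho+2^{-h}).$$
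Hence $\|q_w\|_2\le\sigma_h:=4D\sqrt{\rho+2^{-h}}$. Set
$$My=\frac1{2D}\Big(y,\ \sigma_h^{-1}\sum_wy(w)q_w\Big).$$
Since $\|b_e\|_1\le D$, we have $\|Mb_e\|_2\le1$.

The identity in (4) holds with
$$\eta_e=\sum_{w:\,e\in O_w}\frac{y(w)}{a^w(S)},\qquad r=-\sum_wy(w)q_w.$$
If $\|My\|_\infty\le C_1$, then $|\eta_e|\le32C_1D^2/(k2^h)=2^{-h}/8$ and $\|r\|_\infty\le2C_1D\sigma_h$. Use these two bounds to define $\theta_{e,h}$ and $\mathcal R_h$.

Lemma 2(ii), followed by (iii) with $h=0$ and $X=\{w\}$, gives
$$|\Psi_{-1}(t)(w)|\le8C_1D^2\sum_{h=1}^H\sqrt{\rho+2^{-h}}+32(2kd_w+C_0).$$
The claim follows from (i). ∎

### 4.5 Correctors for single-source delivery

Without dispersion, an error may be trapped among a few heavily connected parties. We merge such parties as the scale grows. Organizing edges by connectivity scale is inspired by [15].

*Proof of Theorem 2(b).* Regard $E$ as a loopless multigraph on $\Omega$, with weights $p_e\in(0,1]$. Write $E(X,Y)$ for the edges between $X$ and $Y$, and $\partial X$ for the edges with exactly one end in $X$. Take the least $H\ge0$ with $2^H\ge|E|$. Put
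$$A=\sqrt5,\qquad c=110C_1,\qquad k=2000c\ge16C_0.$$

**Clusters.** Let $\mathcal C_0$ be the partition into singletons. To obtain $\mathcal C_h$, take a maximal matching among the pairs $X,Y\in\mathcal C_{h-1}$ with $\ell_hp(E(X,Y))\ge k$, and merge each matched pair. The cluster $Z=X\cup Y$ is *born* at level $h$, with children $X,Y$ and *link* $L(Z)=E(X,Y)$.

For $X\in\mathcal C_h$, put $\Lambda_h(X)=\ell_hp(\partial X)/k$. Call $X$ *active* at level $h\ge1$ if $X\in\mathcal C_{h-1}$ and $\Lambda_h(X)\ge1$. By maximality, distinct active clusters satisfy $\ell_hp(E(X,Y))<k$.

Order the vertices so that every cluster is an interval. A singleton is represented by its vertex. Any other cluster is represented by the first vertex of its second child. Each vertex is then the representative $\mathrm{rep}(X)$ of at most two clusters.

**Outlets.** Let $j(e)$ be the first level at which both ends of $e$ lie in one cluster, or $\infty$ if there is none. The *outlet* of $X$ is
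$$O(X)=\{e\in\partial X:j(e)\le j^*\},$$
where $j^*$ is least such that $p(O(X))\ge p(\partial X)/2$. For every cluster $X'\supseteq X$,
$$O(X)\cap\partial X'\ne\emptyset\quad\Longrightarrow\quad p(\partial X')\ge p(\partial X)/2.\tag{6}$$
Indeed, such an $X'$ belongs to a level below $j^*$. All edges of $\partial X$ with $j(e)\ge j^*$ therefore lie in $\partial X'$, and they carry at least half the weight.

Let $\mathcal Q_h$ consist of $p$ restricted to each of the following sets: the links of clusters born by level $h$, and the sets $O(X)$, $\partial X$ and $E(X,Y)$ for distinct $X,Y\in\mathcal C_h$. An edge belongs to at most five of these.

**Transfer vectors.** Fix $h\ge1$ and an $h$-typical set $S$. Write $\Lambda_X=\Lambda_h(X)$. For a cluster $Z$ born by level $h$, let $\alpha_Z$ be $h$ minus its birth level. By (3),
$$p(L(Z)\cap S)\ge k2^{\alpha_Z}/16,\qquad p(O(X)\cap S)\ge k\Lambda_X/16\quad(X\text{ active}).\tag{7}$$

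Choose an edge of $L(Z)\cap S$ with probability proportional to its weight. Let $\lambda_Z$ be the mean of $\mathbf 1_u-\mathbf 1_v$, where $u$ is its end in the first child and $v$ is its other end.

For active $X$, define $o_X$ in the same way from $O(X)\cap S$, with $u\in X$. Let $q(X,Y)$ be the probability that the other end lies in $Y\in\mathcal C_h$. If $Y$ is also active, then $p(E(X,Y)\cap S)\le2k$ by (3), so
$$q(X,Y)\le32/\Lambda_X.\tag{8}$$

**Routing between clusters.** Fix a vertex $v$, and start a walk at its cluster in $\mathcal C_h$. If that cluster is inactive, stop. Otherwise move according to $q$. After a move from $X$ to $Y$, move again exactly when $Y$ is active and $\Lambda_Y\ge2\Lambda_X$.

The walk leaves each cluster at most once. Let $g_X$ be the probability that it leaves $X$, and $r_X$ the probability that it stops at $X$.

Move number $j$ starts at a cluster with $\Lambda\ge2^{j-1}$. By (8), move $j+1$ starts at any given cluster with probability at most $64\cdot2^{-j}$. These probabilities sum to at most 1 over the clusters. Therefore
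$$\|g\|_2\le1+\sum_{j\ge1}8\cdot2^{-j/2}\le21,\qquad\|r\|_2\le1.$$

The walk stops at an active $Y$ only after leaving some $X$ with $\Lambda_X>\Lambda_Y/2$. Along any walk, the sum of $1/\Lambda_X$ over such departures is at most $4/\Lambda_Y$. By (8), $r_Y\le128/\Lambda_Y$. Hence
$$\sum_{Y\text{ active}}\Lambda_Yr_Y^2\le128.$$

**Routing within clusters.** Put
$$z=\mathbf 1_v-\sum_Xg_Xo_X-\sum_Xr_X\mathbf 1_{\mathrm{rep}(X)}.$$
Every visit to a cluster ends in a departure or a stop. Thus, on each $Y\in\mathcal C_h$, the vector $z$ is a difference of two nonnegative vectors of mass $g_Y+r_Y$.

Independently choose one edge of $L(Z)\cap S$, as above, for every nonsingleton cluster $Z\subseteq Y$. These edges form a spanning tree of $Y$. Route $z|_Y$ on this tree.

Deleting the edge chosen for $Z$ leaves two components. The flow on that edge is the sum of $z$ over the component containing the first child of $Z$. It has absolute value at most $g_Y+r_Y$, and it depends only on the *other* chosen edges. Taking expectations therefore gives
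$$\mathbf 1_v=\sum_Zf_Z\lambda_Z+\sum_Xg_Xo_X+\sum_Xr_X\mathbf 1_{\mathrm{rep}(X)},\tag{9}$$
with $|f_Z|\le g_Y+r_Y$ for $Z\subseteq Y$.

At most $2^\alpha$ clusters inside $Y$ have $\alpha_Z=\alpha$. Consequently,
$$\sum_Z2^{-4\alpha_Z/3}f_Z^2\le22^2\sum_{\alpha\ge0}2^{-\alpha/3}\le2420 .$$

**The corrector.** Extend the coefficients in (9) linearly from the vectors $\mathbf 1_v$ to all $y\in\mathbb R^\Omega$. Let $110\,My$ list the following numbers:

- $2^{-2\alpha_Z/3}f_Z$ for every $Z$;
- $g_X$ and $\sqrt{\Lambda_X}\,r_X$ for active $X$;
- $r_X$ for inactive $X$.

For $y=\mathbf 1_v$, this list has squared norm at most $2420+441+128+1<55^2$. Thus $\|Mb_e\|_2\le1$.

Suppose $\|My\|_\infty\le C_1$, so that every listed number has absolute value at most $c$. The last sum in (9) then lies in
$$\mathcal R_h=\Big\{\sum_{X\in\mathcal C_h}r_X\mathbf 1_{\mathrm{rep}(X)}:\ |r_X|\le c,\ \text{ and }|r_X|\le c/\sqrt{\Lambda_X}\text{ if }X\text{ is active}\Big\}.$$
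By (7), the first two sums equal $\sum_{e\in S}\eta_eb_e$, where
$$|\eta_e|\le\theta_{e,h}:=\frac{16c}{k}\Big(\sum_{Z:\,e\in L(Z)}2^{-\alpha_Z/3}+\sum_{X\text{ active}:\,e\in O(X)}\frac1{\Lambda_h(X)}\Big).$$

An edge belongs to at most one link, so the first inner sum totals at most 5 over all levels. For the second, fix an end of $e$. Let $h_0$ be the first level at which the cluster of that end contributes. By (6), its contribution at a later level $h$ is at most $2^{1+h_0-h}$. Each end therefore contributes at most 4 in total. Hence $\sum_h\theta_{e,h}\le208c/k<1/8$, and Lemma 2 applies.

**Total error.** Fix $t$ and a cluster $X$. At a level $h\ge1$ with $X\in\mathcal C_h$, the residual placed at $\mathrm{rep}(X)$ equals $\Psi_{h-1}(t)(X)-\Psi_h(t)(X)$. Since $\Lambda_h(X)$ doubles with $h$, these levels fall into three consecutive groups, any of which may be empty.

1. The birth level contributes at most $c$.
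2. The subsequent levels with $\Lambda_h(X)<1$ give a telescoping sum. By Lemma 2(iii), its absolute value is at most $32(k+C_0)$.
3. The active levels contribute at most $c\sum_{i\ge0}2^{-i/2}\le4c$.

Each vertex represents at most two clusters, so $\|\Psi_0(t)\|_\infty\le10c+64(k+C_0)$. Finally, $\ell_0p(E)\le1$, so (iii) applied to singletons gives
$$\|\Psi_{-1}(t)-\Psi_0(t)\|_\infty\le32(1+C_0).$$
Statement (i) completes the proof. ∎

### 4.6 Complexity analysis

Suppose the assignment is given, together with the sets $O_w$ in case (a). As in [1], we count $\sum_nd_n$ as part of the input size.

There are $O(\log|E|)$ levels and $O(|E|)$ grid points. In Section 4.5, the probabilities $g_X$ and $r_X$ are computed by processing departures in increasing order of $\Lambda$. The coefficients $f_Z$ follow from a triangular system, obtained by summing (9) over first children from the largest clusters downwards. Lemma 1 needs $O(\log|E|)$ signings if coefficients are first truncated to $O(\log|E|)$ bits, which only changes $\kappa$.

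The construction thus uses polynomially many arithmetic operations and Komlós signings. Guo, Fang and Lu also gave a deterministic algorithm that finds signings of constant discrepancy in polynomial time in the unit-cost real-RAM model (see [11]). Our construction is deterministic and polynomial in that model.

With unequal durations, $\mathcal F$ contains the subset sum problem. A short extension of the transmission period avoids having to solve it exactly.

**Corollary 1.** *Suppose every plan uses one node and has size $p_e$. In the same model, one can find in polynomial time a schedule with cost at most $OPT_{\mathcal F}$, lookahead $(K+1)p_{\max}$ and two streams per user, if transmissions may continue until $T+p_{\max}$.*

*Proof.* Shmoys–Tardos rounding [16] gives an assignment of cost at most $OPT_{\mathcal F}$ with peer loads at most $d_nT+p_{\max}$. Give each user a dummy CDN video of duration $p_{\max}$, and apply Theorem 1(b) with horizon $T+p_{\max}$. Deleting these videos shifts playback by at most $p_{\max}$. ∎

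## 5. Performance Evaluation

We evaluate the guarantee through worst-case instances. Both the buffer and the spare stream are necessary. In the instances below, every plan uses one node and has size $p_e$. Peers charge 1 and the CDN charges more.

**Proposition 1.** *The equality $OPT_{\mathcal P_W}=OPT_{\mathcal F}$ can fail for every $W<p_{\max}/8$.*

*Proof.* Three users each request the same two videos, of durations 1 and $1/2$. A peer with two streams stores the long video, and a peer with one stream stores the short one. With $T=3/2$, problem $\mathcal F$ needs no CDN traffic.

In either order, the long video occupies all of $[1/2,1]$. By (1), each user receives at least half of it during $[1/2-W,1+W]$. Avoiding the CDN requires $3/2\le2(1/2+2W)$, so $W\ge1/8$. ∎

**Proposition 2.** *Suppose users are limited to one stream. For every integer $T\ge4$, there is an instance with $p_{\max}=1$ in which attaining $OPT_{\mathcal F}$ requires $W\ge(T-3)/6$.*

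*Proof.* Take a digraph with vertices $o$, $x_1,\dots,x_T$ and $y_1,\dots,y_T$. For all $i,j$, include arcs $o\to x_i$ and $y_j\to o$ of weight 1, and arcs $x_i\to y_j$ of weight $1/T$. Add $T-1$ unit loops at every vertex other than $o$.

Each vertex represents one user and one peer with a single stream. An arc is a video requested at its tail and cached only at its head, with duration equal to its weight. Every user and peer has load exactly $T$, so $\mathcal F$ needs no CDN traffic.

In a schedule without CDN traffic, every party is busy at almost every time. The arcs being transmitted then form disjoint cycles. So $x_i\to y_1$ is transmitted only together with $o\to x_i$ and $y_1\to o$.

By (1), each video is sent within an interval of length at most $1+2W$. The intervals of all the arcs $o\to x_i$ meet the interval of $y_1\to o$. These arcs occupy the stream of user $o$ for total time $T$. Hence $T\le3(1+2W)$. ∎

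## 6. Conclusion

With one spare stream per user, the cost equality of [1] extends to arbitrary durations. For single-source delivery at a common bitrate, the worst-case lookahead is $\Theta(p_{\max})$. The $O(p_{\max})$ bound also holds for multipath assignments with bounded $D$ and $\beta$ and with $\rho\le1/\log^2(2+T/p_{\max})$.

Our constants are large, and we have not tried to make them practical. We have not removed the dispersion condition for multipath delivery, and we have not treated viewing times that are unknown in advance.
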